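\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb E}

\title{A Randomised Asymptotic Approximation Scheme for Parallel Machine Scheduling with a Single Server and Unit Loading--Unloading Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper studies makespan minimisation for \(n\) jobs with integer processing
times on \(m\) identical machines that share one server. The server needs one
time unit to load a job immediately before its processing, and one time unit to
unload it immediately afterwards. Let \(C^*\) be the optimal makespan. For every
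\(\eps>0\), we give a randomised algorithm that finds, with probability at least
\(1/2\), a schedule with makespan at most \((1+\eps)C^*+\min\{m,n\}\). Here \(m\)
is part of the input, and the running time is a function of \(\eps\) times a
fixed polynomial in the input size. We thereby obtain a randomised efficient
approximation scheme for every fixed \(m\), and the ratio \(1+\eps\) whenever
\(m\le\eps n\). The earlier asymptotic guarantee for fixed \(m\ge3\) was
\(3-2/m\). For all instances, we obtain a randomised
\((3/2+\eps)\)-approximation. This also improves the ratio \(7/4\) of Ageev and
Baburin for unit-time coupled tasks with exact delays, which is the special case
\(m\ge n\).

\section{Introduction}
\label{sec:introduction}

When one robot tends several machines, a part may have to be removed at the
moment its treatment ends. The decision to load the part then also books the
robot for a precise later time. Balancing the machines and timetabling the
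robot become a single problem, and even a small change to one job may disturb
many others. It is natural to ask how closely an efficient algorithm can
approach an optimal schedule under these conditions.

We address this question for problem \(P,S1\mid s_j=t_j=1\mid C_{\max}\). Each of
\(n\) jobs occupies one of \(m\) identical machines for a unit loading operation,
its processing, and a unit unloading operation, with no waiting in between. A
single server carries out all loading and unloading operations.

Without the server, the problem is \(P\mid\mid C_{\max}\), which has an efficient
polynomial-time approximation scheme \cite{HochbaumShmoys1987,AlonEtAl1998}.
The complexity of models in which the server only loads was investigated in
\cite{KravchenkoWerner1997,HallEtAl2000,BruckerEtAl2002}. Immediate unloading
adds an obstacle to approximation. Processing times can no longer be rounded,
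because changing them by one unit changes which server operations coincide.

This obstacle is already present for \(m\ge n\), when the machines impose no
restriction. The problem is then that of scheduling unit-time coupled tasks with
exact delays on one processor, see the survey \cite{KhatamiEtAl2020}. It is
strongly NP-hard by the work of Yu et al.\ \cite{YuEtAl2004}. Ageev and Baburin
\cite{AgeevBaburin2007} gave a \(7/4\)-approximation, whose analysis was revisited
by B\'ek\'esi et al.\ \cite{BekesiEtAl2009}. We know of no better published ratio.

For two machines, Jiang et al.\ \cite{JiangEtAl2015} analysed list scheduling
(LS) and the longest processing time rule (LPT). Exact and heuristic methods for
two machines were developed in \cite{ElidrissiEtAl2024}, and NP-hardness was
proved in \cite{HasaniWerner2026b}. The work closest to ours is that of Hasani and
Werner \cite{HasaniWerner2026a}. They proved strong NP-hardness for variable
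\(m\), and the ratio \(5/2\) for LS on three machines. For fixed \(m\ge3\), their
bounds for LS and LPT tend to \(4-3/m\) and \(3-2/m\), respectively, as \(n\)
grows.

We show that the asymptotic ratio can be brought arbitrarily close to one. Let
\(C^*\) be the optimal makespan, and let \(e_{\max}\) be the longest time for which
a job occupies a machine. For every \(\eps>0\), our randomised algorithm achieves
\[
        C_{\max}\le(1+\eps)C^*+\min\{m,n,e_{\max}\}
\]
with probability at least \(1/2\), in time \(f(\eps)\) times a fixed polynomial.
This gives the ratio \(1+\eps\) for every fixed \(m\), and for all instances with
\(m\le\eps n\). Since \(2n\le C^*\), it also gives
\[
        C_{\max}\le\left(\frac32+\eps\right)C^*
\]
for all instances, including unit-time coupled tasks. The function \(f\) grows
extremely fast, so these results concern approximability and are not practical
methods. We do not settle whether the additive term can be removed when
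\(m\), \(n\) and \(e_{\max}\) are all proportional to \(C^*\).

The algorithm first solves a mixed-integer programme that reserves machines
integrally and uses the server fractionally. It then rounds the server part,
keeping all processing times exact, and obtains a schedule with few collisions.
Short colliding jobs can be appended cheaply, but long ones cannot. Their
collisions are instead pushed forward in time until they leave the schedule.
This last step is the source of the additive term.

Several ingredients come from earlier work. The repair step builds on the
machine-sequence estimate in \cite{HasaniWerner2026a}. The rounding step uses
R\"odl's nibble \cite{Rodl1985}, in the fractional setting of Kahn \cite{Kahn1996}
and with the branching-process analysis of Spencer \cite{Spencer1995}. The idea
of treating heavily weighted pairs of vertices through the matching polytope is
due to Kahn and Kayll \cite{KahnKayll1997}. We prove the version that we need,
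which is algorithmic and respects additional capacity constraints. As in Jansen
\cite{Jansen2010}, our programme has only a bounded number of integer variables.

Section~\ref{sec:definition} fixes the notation, and Section~\ref{sec:blocking}
bounds the delay caused by occupied server slots. Sections~\ref{sec:repair}
and~\ref{sec:rounding} prove the repair and rounding theorems.
Section~\ref{sec:milp} introduces the relaxation, and
Section~\ref{sec:performance} derives the approximation guarantees.

\section{Problem Definition and Lower Bounds}
\label{sec:definition}

Job \(J_j\) has an integer processing time \(p_j\ge0\), the execution length
\(e_j=p_j+2\), and the \emph{offset} \(d_j=e_j-1\). Slot \(t\) is the interval
\([t,t+1)\). If \(J_j\) is loaded at time \(S_j\), it uses the server in the slots
\(S_j\) and \(S_j+d_j\), and it is \emph{active} on its machine until
\(C_j=S_j+e_j\). Rounding all loading times down preserves feasibility, so we take
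them to be integers. Two jobs \emph{collide} if they share a server slot. By
greedy colouring of intervals, loading times extend to a feasible schedule
exactly when no two jobs collide and at most \(m\) jobs are active in each slot.

Put \(E=\sum_je_j\) and \(e_{\max}=\max_je_j\), and let
\[
        \Lambda=\max\{2n,\ E/m,\ e_{\max}\}.
\]
We give a job with offset \(d\) the \emph{weight} \(w_d=1+(d+1)/m\), and write
\(w(\mathcal R)\) for the total weight of a set \(\mathcal R\) of jobs. All
constants hidden by \(O(\cdot)\) are absolute.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] We have \(C^*\ge\Lambda\), and the total weight of all jobs is at most
\(3\Lambda/2\).
\item[(b)] In a feasible schedule, the jobs whose execution intervals lie in a
given set of measure \(X\) have weight at most \(3X/2\).
\item[(c)] Replacing \(m\) by \(\min\{m,n,e_{\max}\}\) does not change \(C^*\).
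\end{enumerate}
\end{lemma}

\begin{proof}
A set of measure \(X\) contains the execution intervals of at most \(X/2\) jobs,
and their total length is at most \(mX\). This gives (b) and, together with
\(C^*\ge e_{\max}\), the bound \(C^*\ge\Lambda\). The total weight is
\(n+E/m\le3\Lambda/2\). The jobs active in slot \(t\) have distinct loading times
in \((t-e_{\max},t]\). There are thus at most \(\min\{n,e_{\max}\}\) of them, which
proves (c).
\end{proof}

\section{Server Blocking Estimates}
\label{sec:blocking}

The first bound in the following lemma is the charging argument of
\cite[Section~6.1]{HasaniWerner2026a}, with release times added. The second bound
saves a factor of two when the offsets are large.

\begin{lemma}[Insertion of a sequence]
\label{lem:insert}
Let \(\mathcal O\) be a set of at most \(K\) slots. Let the jobs
\(J_1,\ldots,J_h\) have integer release times with \(r_i+e_i\le r_{i+1}\). Load them
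in this order on one machine, each at the earliest time \(t\ge r_i\) at which the
machine is available and \(t,t+d_i\notin\mathcal O\). Then
\[
        S_i\le r_i+2K\qquad(i=1,\ldots,h).
\]
If all offsets exceed \(K\), then \(S_i\le r_i+K\) for every \(i\).
\end{lemma}

\begin{proof}
The first candidate for \(J_{i+1}\) is at most \(r_{i+1}+(S_i-r_i)\). By induction,
\(S_i-r_i\) is at most the number of candidates rejected for \(J_1,\ldots,J_i\). If a
slot \(o\in\mathcal O\) rejects a candidate for \(J_i\), then \(o<C_i\), so it rejects
no candidate for a later job. For \(J_i\) itself, it can reject only \(o-d_i\) and
\(o\). This proves the first bound.

If \(d_i>K\), no two of the first \(|\mathcal O|+1\) candidates for \(J_i\) differ by
\(d_i\). Each slot rejects at most one of them, and so one of them is accepted.
Thus, each slot causes at most one rejection in the entire sequence.
\end{proof}

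\begin{corollary}
\label{cor:append}
An assignment of a job set \(\mathcal R\) to the machines with maximum total
execution length \(Y\) can be turned, in polynomial time, into a feasible schedule
with makespan at most \(Y+4|\mathcal R|\). In particular, \(\mathcal R\) can be
scheduled within time \(4w(\mathcal R)+\max_{J_j\in\mathcal R}e_j\), and
\(C^*\le4\Lambda\).
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:insert} to one machine after another. Take the partial sums
of the execution lengths as release times, and let \(\mathcal O\) consist of the
slots already used. For the remaining claims, use a greedy assignment, which has
\(Y\le\sum_{J_j\in\mathcal R}e_j/m+\max_{J_j\in\mathcal R}e_j\).
\end{proof}

\section{Repairing a Schedule with Few Collisions}
\label{sec:repair}

From now on, \(1/\eps\) is an integer and \(\eps\le1/10\). For an integer \(L\ge1\),
define
\[
        \zeta(L)=\eps\,(2L+1)^{-2/\eps-2}.
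\]

\begin{theorem}
\label{thm:repair}
Let \(\eps T\ge1\), and let \(H\le2T\) be an integer. Suppose that jobs are placed in
\([0,H)\), with at most \(L\) non-overlapping jobs on each of the \(m\) machines. Each
machine is \emph{fixed}, \emph{marked} or \emph{ordinary}, and at most
\(\zeta(L)T\) machines are fixed or marked. Suppose that no two jobs on fixed
machines collide, and that no two jobs on ordinary machines collide. Then a
feasible schedule with
\[
        C_{\max}\le H+m+8\eps T
\]
can be found in polynomial time. It leaves the fixed machines unchanged and moves
at most \(\eps T/2\) jobs.
\end{theorem}

\begin{proof}
Put \(t_r=r\lceil\eps T\rceil\) and \(K=m+3\eps T\). Let \(\mathcal M_0\) consist of
the marked machines and of those ordinary machines on which a job collides with a
job of a fixed machine. Lift all jobs off the machines in \(\mathcal M_0\).

We perform the rounds \(r=0,\ldots,2/\eps-1\), where round \(r\) defines a new set
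\(\mathcal M_{r+1}\) of machines. At the start of round \(r\), call a machine
\emph{touched} if it is fixed or belongs to
\(\mathcal M_0\cup\cdots\cup\mathcal M_r\). We maintain the following properties.
\begin{enumerate}
\item[(i)] The jobs in place do not collide, and untouched machines are as in the
input.
\item[(ii)] The lifted jobs are the jobs of the machines in \(\mathcal M_r\) whose
original loading times are at least \(t_r\).
\item[(iii)] At most \((2L+1)^{r+1}\zeta(L)T\) machines are touched.
\end{enumerate}
They hold for \(r=0\), since each server operation on a fixed machine meets at
most one job of an ordinary machine. For \(r\le2/\eps\), property (iii) allows at
most \(\eps T/(2L+1)\) touched machines. These originally carry at most
\(\eps T/2\) jobs.

In round \(r\), consider the machines of \(\mathcal M_r\) one at a time. If
\(m>\eps T\), first set aside the lifted jobs with offset at most \(K\). Reinsert
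the other lifted jobs of the machine by Lemma~\ref{lem:insert}, using their
original loading times as release times. The set \(\mathcal O\) consists of
\begin{itemize}
\item the server slots of the jobs currently in place on touched machines, and
\item the server slots at or after \(t_r\) of the jobs on untouched machines that
are loaded before \(t_{r+1}\).
\end{itemize}
There are at most \(\eps T\) slots of the first kind. A slot of the second kind
either lies in \([t_r,t_{r+1})\) or is the unloading slot of a job active in slot
\(t_{r+1}\). Hence
\[
        |\mathcal O|\le\eps T+\lceil\eps T\rceil+m\le K .
\]
A reinserted job is therefore delayed by at most \(2K\le8\eps T\) if
\(m\le\eps T\), and by at most \(K\) otherwise. It is never moved again.

A reinserted job uses no slot before \(t_r\). By the choice of \(\mathcal O\), it can
collide only with a job on an untouched machine that is loaded at or after
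\(t_{r+1}\). Let \(\mathcal M_{r+1}\) be the set of untouched machines involved in a
collision, and lift their jobs loaded at or after \(t_{r+1}\). Since
\(|\mathcal M_{r+1}|\le2L|\mathcal M_r|\), all three properties are restored. In
the last round, \(t_{r+1}\ge H\), and so no collision arises.

It remains to place the jobs set aside when \(m>\eps T\). There are at most
\(\eps T/2\) of them, and more than \(\eps T/2\) machines are untouched. Give each
such job its own untouched machine. Insert these jobs one at a time with release
time \(H\), avoiding the occupied slots at or after \(H\). Those slots belong to
moved jobs, so their number is at most \(\eps T\). By Lemma~\ref{lem:insert}, each
job completes by time \(H+2\eps T+K+1\le H+m+6\eps T\).
\end{proof}

\begin{remark}
\label{rem:tight}
The coefficient of \(m\) in Theorem~\ref{thm:repair} is best possible. Take
\(m=D+1\) jobs with offset \(D\), one per machine, and load them at the times
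\(0,\ldots,D\). This placement has length \(2D+1\) and a single collision. However,
\([0,3D)\) has only three slots in each residue class modulo \(D\), and thus has room
for at most \(D\) jobs. Removing the collision increases the makespan by at least
\(m-1\).
\end{remark}

\section{Rounding Fractional Server Schedules}
\label{sec:rounding}

Let \(V=\{0,\ldots,H-1\}\), and let \(n_d\) be the number of jobs with offset \(d\).
The \emph{pair} \((d,t)\) is the set \(\{t,t+d\}\subseteq V\). It is active in the
slots \(t,\ldots,t+d\). A \emph{matching} is a set of disjoint pairs. We shall
round a non-negative vector \(x=(x_{d,t})\) to a matching. Offsets shared by many
jobs are rounded within small groups of slots, and offsets shared by few jobs are
rounded by a nibble.

\subsection{Partitioning the slots}

The next lemma uses the familiar method of ball carving in a random order, see
for example \cite{CalinescuEtAl2005}.

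\begin{lemma}[Tiles]
\label{lem:tiles}
For every \(\rho\in(0,1)\) and \(h\ge1\), there is an integer \(b=b(\rho,h)\) with the
following property. Given at most \(h\) offsets, one can compute a set
\(B\subseteq\mathbb Z\) with \(|B|\le b\), and a random partition of \(V\) into
\emph{tiles}, each contained in a translate of \(B\). Every pair with one of the
given offsets lies within a tile with probability at least \(1-2\rho\).
\end{lemma}

\begin{proof}
Let \(B_r\) be the set of sums of at most \(r\) terms \(\pm d\), where \(d\) ranges over
the given offsets. Then \(|B_r|\le(2r+1)^h\). Choose \(R\) with
\((1+\rho)^R>(2R+1)^h\), and put \(b=(2R+1)^h\). Some \(r<R\) satisfies
\(|B_{r+1}|\le(1+\rho)|B_r|\). Let \(B=B_r\).

Order \(V+B\) uniformly at random, and label each slot \(v\) by the first element of
\(v+B\). Slots with the same label \(c\) form a tile, which lies in \(c+B\) because
\(B=-B\). For a given offset \(d\), both \(t+B\) and \(t+d+B\) lie in \(t+B_{r+1}\).
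Their union has at most \((1+\rho)|B|\) elements, so their intersection has at
least \((1-\rho)|B|\). Thus, \(t\) and \(t+d\) receive the same label with probability
at least \((1-\rho)/(1+\rho)\ge1-2\rho\).
\end{proof}

\subsection{A nibble on the free vertices}

Consider a finite set of vertices, partitioned into tiles of size at most \(b\).
Each tile independently draws a \emph{state} from a given distribution. The state
declares some vertices of the tile \emph{free}. Let \(q(X)\) be the probability that
all vertices of a set \(X\) are free. Two vertex sets are \emph{separated} if no tile
meets both.

\begin{lemma}[Nibble]
\label{lem:nibble}
For every \(0<\theta<1/2\) and every \(b\), there is a computable
\(\alpha=\alpha(\theta,b)>0\) with the following property. Suppose that each tile is
entirely free with probability at least \(\theta\). Let some triples \(a\) of
vertices have weights \(z_a>0\) such that
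\[
        \sum_{a\ni v}z_a\le q(v),\qquad
        \sum_{a\ni u,v}z_a\le\alpha\quad(u\ne v).
\]
Then a randomised procedure selects disjoint triples of free vertices so that,
for any \(r\le3\) pairwise separated triples,
\[
        \Pr[a_1,\ldots,a_r\text{ are selected}]
        =(1+O(\theta))\,z_{a_1}\cdots z_{a_r}.
\]
This remains true conditionally on the states of up to three tiles that meet none
of \(a_1,\ldots,a_r\). The running time is a function of \(\theta\) times a
polynomial.
\end{lemma}

\begin{proof}
Put \(\phi_i=\exp(-\theta i)\), and let \(I\) be the least integer with
\(\phi_I\le\theta\). Then \(\phi_I\ge\theta/2\). Define
\[
        \delta_v=\frac1{q(v)}\sum_{a\ni v}z_a\le1,
        \qquad
        \mu_{a,i}=\frac{\theta z_a}{\phi_i^2\,q(a)}.
\]
Initially, the free vertices are \emph{alive}. In round \(i=0,\ldots,I-1\), each
triple \(a\) is \emph{proposed} a Poisson number of times with mean \(\mu_{a,i}\). A
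proposal whose three vertices are alive \emph{hits} these vertices. In addition,
each vertex \(v\) is hit by its own coin with probability
\(1-\exp(-\theta(1-\delta_v))\). All these choices are independent. A proposal is
selected if its vertices are alive and receive no other hit in that round. At the
end of the round, all vertices that were hit die. The selected triples are clearly
disjoint.

\emph{An ideal tree.}
We first analyse a random tree whose nodes are labelled by vertices. A node
labelled \(v\) has its own coins. It also has its own Poisson number of proposals,
with mean \(\mu_{a,i}\), for each \(a\ni v\) and each round \(i\). Each proposal is
retained with probability \(q(a)/q(v)\), and then gives two children labelled by
\(a\setminus\{v\}\). Every node is \(0\)-safe. A node is \((i+1)\)-safe if it is
\(i\)-safe, its coin does not hit in round \(i\), and none of its retained proposals
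of round \(i\) has two \(i\)-safe children.

Every node is \(i\)-safe with probability \(\phi_i\). Indeed, assume this for \(i\).
The number of retained proposals of round \(i\) with two \(i\)-safe children is then
Poisson with mean
\[
        \sum_{a\ni v}\mu_{a,i}\,\frac{q(a)}{q(v)}\,\phi_i^2=\theta\delta_v,
\]
independently of the node's earlier rounds. Taking the coin into account, an
\(i\)-safe node is \((i+1)\)-safe with probability \(\exp(-\theta)\).

\emph{Comparison with the procedure.}
Fix rounds \(i_1,\ldots,i_r\), and add one extra proposal of \(a_s\) to round
\(i_s\) for each \(s\). Condition on the states of the additional tiles in the
statement. Condition also on any states of the tiles meeting \(a_1,\ldots,a_r\) for
which these \(3r\) vertices are free.

Starting from these vertices, explore the original proposals breadth first to
depth \(I\). To process a vertex \(v\), reveal its coins and then, one at a time, the
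unrevealed proposals containing \(v\). For each proposal, reveal the states of the
tiles of its two other vertices. If both vertices are free, they become children
of \(v\). Call a triple \(a\ni v\) \emph{stale} if another of its vertices lies in a
tile that has already been revealed. A triple that is not stale contains no vertex
processed earlier. Moreover, its other vertices are free with conditional
probability \(q(a\setminus\{v\})=q(a)/q(v)\). The exploration can therefore be
coupled with \(3r\) independent ideal trees, so that they agree until a tree proposes
a stale triple.

Since \(q(a)\ge\theta^3\), we have \(\sum_i\mu_{a,i}\le cz_a\) for some
\(c=c(\theta)\). Each node thus has at most \(c\) proposals in expectation. By
Markov's inequality, there is \(K=K(\theta)\) such that, with probability at least
\(1-\theta^{10}\), the trees have at most \(K\) nodes and proposals in total up to
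depth \(I\). As long as this limit is not exceeded, at most \(2K+3\) tiles have been
revealed, and we have searched for a next proposal at most \(K\) times. In each
search, the stale triples have total mean at most \(c(2K+3)b\alpha\). For
sufficiently small \(\alpha\), the coupling therefore fails with probability at most
\(2\theta^{10}\).

Suppose that it succeeds. Every proposal containing a processed vertex is then its
extra proposal, its parent proposal, or one of its own proposals in the tree. By
induction over the rounds, a child created by a proposal of round \(i\), at depth
at most \(I-i\), is alive at the start of round \(i\) exactly when it is \(i\)-safe.
Hence the extra proposal of \(a_s\) is selected exactly when its three vertices are
\((i_s+1)\)-safe. All extra proposals are thus selected with probability
\[
        \prod_s\phi_{i_s+1}^3+O(\theta^{10})
        =(1+O(\theta))\prod_s\phi_{i_s+1}^3,
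\]
because the product is at least \((\theta/2)^9\).

Finally, a Poisson variable \(Z\) with mean \(\mu\) satisfies
\(\Ex[Zf(Z)]=\mu\,\Ex f(Z+1)\). A triple is selected at most once, and only in a
round in which it is proposed exactly once. Applying the identity to each \(a_s\)
and summing over \(i_1,\ldots,i_r\), we find that the required probability is
\[
        (1+O(\theta))\prod_s\sum_{i<I}\mu_{a_s,i}\,q(a_s)\,\phi_{i+1}^3
        =(1+O(\theta))\prod_s\Bigl(z_{a_s}\,\theta\sum_{i<I}\phi_i\Bigr).
\]
The claim follows from
\(\theta\sum_{i<I}\phi_i=\theta(1-\phi_I)/(1-\phi_1)=1+O(\theta)\).
\end{proof}

\subsection{Rounding under capacity constraints}

For a set \(\mathcal C\) of pairs, write \(x(\mathcal C)\) for the sum of the
corresponding entries of \(x\). Given \(\beta\ge1\) and a family \(\mathcal B\) of
subsets of \(V\), consider the following conditions on \(x\ge0\).
\begin{enumerate}
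\item[(R1)] The pairs containing any one slot have total value at most one. Moreover,
\(\sum_tx_{d,t}\le n_d\) and \(x_{d,t}\le\beta n_d/T\) for all \(d\) and \(t\).
\item[(R2)] For each \(B\in\mathcal B\), the restriction of \(x\) to the pairs within
\(B\) is a convex combination of incidence vectors of matchings.
\end{enumerate}
Both conditions are preserved when entries of \(x\) are decreased. A \emph{test}
\((\mathcal C,k)\) consists of a set of pairs and an integer. A matching \(M\)
\emph{passes} the test if \(|M\cap\mathcal C|\le k\).

\begin{theorem}
\label{thm:rounding}
For all \(\xi\in(0,1)\) and \(\beta\ge1\), there is a computable integer
\(k_0=k_0(\xi,\beta)\) with the following property. Let \(T\ge k_0^2\), \(n\le T\) and
\(H\le2T\). From the numbers \(n_d\), one can compute a family \(\mathcal B\) of at most
\(k_0T\) subsets of \(V\), each of size at most \(k_0\).

Let \(x\) satisfy {\rm(R1)} and {\rm(R2)} for this family. Let each pair carry at most
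two tests \((\mathcal C,k)\), each with \(k\ge k_0\) and \(x(\mathcal C)\le k\). Then
a randomised algorithm finds a matching \(M\) in the support of \(x\) such that
\begin{enumerate}
\item[(a)] \(M\) has at most \(n_d\) pairs with offset \(d\), for every \(d\);
\item[(b)] \(M\) passes all tests carried by pairs of \(M\);
\item[(c)] \(\Pr[(d,t)\in M]\ge(1-\xi)x_{d,t}\) for every pair.
\end{enumerate}
The running time is a function of \(\xi\) and \(\beta\) times a polynomial.
\end{theorem}

\begin{proof}
Let \(1/\rho\) be an integer that is at least a large absolute constant times
\(1/\xi\), and put \(\theta=\rho^3\). Define \(\eta_0=1\) and
\[
        b_i=b(\rho,\lceil1/\eta_i\rceil),\qquad
        \eta_{i+1}=\min\{\eta_i/2,\ \alpha(\theta,b_i)/\beta\}
        \qquad(0\le i<1/\rho).
\]
At level \(i\), an offset is \emph{frequent} if \(n_d\ge\eta_iT\), and \emph{rare} if
\(n_d<\eta_{i+1}T\). There are at most \(1/\eta_i\) frequent offsets. Apply
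Lemma~\ref{lem:tiles} to them, and put all non-empty intersections of \(V\) with
translates of the resulting set \(B\) into \(\mathcal B\). Do this for every level.
Choose \(k_0\) so that \(k_0\ge2b_i/\theta\) and \(k_0\ge2/\eta_{i+1}\) for all \(i\).
Then \(\mathcal B\) has the stated size.

The algorithm picks a level \(i\) uniformly at random and draws the corresponding
tiles. Write \(b=b_i\). An offset is neither frequent nor rare with probability at
most \(\rho\). Now condition on the level and the tiles.

Independently, each tile selects nothing with probability \(\rho\). Otherwise, it
draws a matching from the convex combination in (R2), and selects those pairs that
lie in the tile and have a frequent offset. Each such pair \(a=(d,t)\) is selected
with probability \(z_a=(1-\rho)x_{d,t}\). The uncovered slots are free.

For each job with a rare offset \(d\), add a new vertex \(j\). It forms its own tile and
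is always free. For every \(t\) with \(x_{d,t}>0\), give the triple \(\{j,t,t+d\}\) the
weight \((1-\rho)x_{d,t}/n_d\). By (R1), the triples containing a vertex \(v\) have
total weight at most \(q(v)\). Those containing two given slots have weight at most
\(\beta\eta_{i+1}\). Those containing a given job and a given slot have weight at
most \(2\beta/T\le\beta\eta_{i+1}\). We may therefore select triples by
Lemma~\ref{lem:nibble}.

Call the triples, and the frequent pairs of positive value within tiles,
\emph{items}. The selected items are disjoint, and any \(r\le3\) pairwise separated
items satisfy
\begin{equation}
\label{eq:joint}
        \Pr[a_1,\ldots,a_r\text{ are selected}]
        =(1+O(\theta))\,z_{a_1}\cdots z_{a_r}.
\end{equation}
Let \(M'\) be the matching formed by the pairs of the selected items. Give each
pair with a frequent offset \(d\) a third test, consisting of all pairs with offset
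\(d\) and the capacity \(n_d\ge k_0\). Obtain \(M\) by deleting every pair that
carries a test failed by \(M'\). Then (a) and (b) hold.

To prove (c), condition on the selection of an item \(a\), and consider a test
\((\mathcal C,k)\) of its pair. At most \(2b\) selected items are not separated from a
given selected item, counting that item itself. Consider the items that are
separated from \(a\) and whose pairs belong to \(\mathcal C\). Let
\(\nu\le(1-\rho)k\) be the sum of their values \(z\), and let \(X\) be the number of them
that are selected. By \eqref{eq:joint},
\[
        \Ex X=(1+O(\theta))\nu,\qquad
        \Ex X^2\le(1+O(\theta))\nu^2+2b\,\Ex X .
\]
Since \(b\le\theta k\), we obtain \(\Ex(X-\nu)^2=O(\theta k^2)\). If the test fails,
then \(X>k-2b\), and hence \(X-\nu>\rho k/2\). This has probability
\(O(\theta/\rho^2)=O(\rho)\).

Each item is therefore selected and kept with probability at least
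\((1-O(\rho))z_a\). For the \(n_d\) triples of a rare pair, these events are disjoint.
A frequent pair lies within a tile with probability at least \(1-2\rho\). Averaging
over the level and the tiles gives
\(\Pr[(d,t)\in M]\ge(1-O(\rho))x_{d,t}\), which implies (c).
\end{proof}

\section{A Mixed-Integer Relaxation}
\label{sec:milp}

Let \(T\ge\Lambda\) be an integer, intended to equal \(C^*\). The relaxation divides
time into a bounded number of cells and reserves whole cells for the long jobs.
Even if \(m\) is large, these jobs may leave very few machines in some cells. The
short jobs in such cells will be described by explicit patterns.

\subsection{Parameters and job classes}

For \(0<\sigma\le\eps\), define
\[
        L=\lceil2/\sigma\rceil,\qquad
        \xi=\frac{\zeta(L)}{20},\qquad
        W=\Bigl\lceil\frac{3L+3}{\xi}\Bigr\rceil,\qquad
        W'=W-3L-2 .
\]
Note that \(2W'/(2W+1)\ge1-\xi\). With a number \(\gamma\in(0,1)\), associate
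\[
        k_0=k_0(\xi,1/\gamma),\qquad
        k_1=\frac{k_0}{\eps},\qquad
        F=\max\Bigl\{4k_1,\frac7{\xi^2\gamma^2}\Bigr\},\qquad
        F'=2L(2W+1)F .
\]
Put \(\gamma_1=\eps/(8W)\) and \(\gamma_{s+1}=\gamma_s/(32W(F'+2))\), where \(F'\) is
associated with \(\gamma_s\). The numbers \(\gamma_1,\ldots,\gamma_{1/\eps}\) are the
\emph{scales}. Let \(\sigma'=\xi\gamma_{1/\eps}^2/(10L)\). Then \(\sigma'<\sigma\), and
every scale \(\gamma\) satisfies
\begin{equation}
\label{eq:sigma}
        \sigma'\le\frac{\xi\gamma^2}{10L}.
\end{equation}

Starting from \(\sigma=\eps\), iterate the map \(\sigma\mapsto\sigma'\). By
Lemma~\ref{lem:basic}(a), one of the first \(1/\eps\) values has the property that
the jobs with \(\sigma'T<e_j\le\sigma T\) have weight at most \(3\eps T/2\). Fix this
\(\sigma\), and consider a scale \(\gamma\). In the same way, choose
\(A\in\{k_1\eps^{-2r}:0\le r<1/\eps\}\) so that the jobs with \(A<e_j\le A/\eps^2\) have
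weight at most \(3\eps T/2\). Put \(Q=A/\eps\).

These parameters range over a finite set determined by \(\eps\). We assume that \(T\)
exceeds a computable threshold \(T_0(\eps)\), which is large in terms of all of
them. In particular, \(A/\eps^2\le\sigma'T\).

The jobs in the two weight-limited groups above are \emph{postponed}, and are no
longer counted in \(n_d\). Any other job is
\[
        \text{\emph{tiny} if }e_j\le A,\qquad
        \text{\emph{small} if }A/\eps^2<e_j\le\sigma'T,\qquad
        \text{\emph{long} if }e_j>\sigma T .
\]
Tiny and small jobs are \emph{short}. The same terms apply to offsets and pairs.

Let \(g\) be the least multiple of \(Q\) with \(g\ge\gamma T\), and let \(H\) be the
least multiple of \(g\) with \(H\ge(1+3\eps)T\). Then \(g\le2\gamma T\) and
\(H\le(1+4\eps)T\le2T\). \emph{Cell} \(c\) is the interval \([cg,(c+1)g)\). The horizon
\([0,H)\) has at most \(2/\gamma\) cells, each divided into \emph{blocks} of length
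\(Q\).

\subsection{The programme}

A long offset \(d\) has \emph{size} \(\ell=\lceil(d+1)/g\rceil+1\). An
\emph{envelope} of type \((\ell,c)\) is a reservation of one machine for the cells
\(c,\ldots,c+\ell-1\), all of which must lie in the horizon. A job of size \(\ell\)
stays inside this envelope if it is loaded anywhere in cell \(c\). A long pair
\((d,t)\) has type \((\ell,c)\) if \(d\) has size \(\ell\) and \(t\) lies in cell \(c\). The
integer variable \(N_{\ell,c}\ge0\) counts the envelopes of type \((\ell,c)\), and is
zero for types that do not fit. The number of machines left in cell \(c\) is
\[
        k(c)=m-\sum_{c'\le c<c'+\ell}N_{\ell,c'} .
\]

A \emph{pattern} \(\omega\) is a matching of tiny pairs within \([0,Q)\). It has
\(\omega_d\) pairs with offset \(d\), and \(h(\omega)\) is the largest number of its pairs
that are active in one slot.

We guess two disjoint sets of cells, called \emph{wide} and \emph{narrow}. For each
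narrow cell, we also guess the value \(k(c)\le k_1\). If \(m\le k_1\), no cell may be
wide. The integer variable \(y_{c,\omega}\ge0\) counts the blocks of the narrow cell
\(c\) that use pattern \(\omega\). It exists only if \(h(\omega)\le k(c)\). Write
\(\bar y_d=\sum_{c,\omega}\omega_dy_{c,\omega}\). The real variable \(u_d\ge0\) counts
small jobs that run beside the patterns. It is zero unless \(d\) is small and
\(m\le k_1\). Finally, there are the real variables \(x_{d,t}\ge0\). The constraints
are as follows.

\begin{enumerate}
\item[(M1)] For each \(\ell\), the sum \(\sum_cN_{\ell,c}\) is the number of long jobs of
size \(\ell\). All cells have \(k(c)\ge0\), wide cells have \(k(c)\ge k_0\), and narrow
cells have the guessed value of \(k(c)\).
\item[(M2)] Each narrow cell has \(\sum_\omega y_{c,\omega}=g/Q\), and
\[
        \sum_d(d+1)u_d\le Y:=Q\sum_{c,\omega}\bigl(k(c)-h(\omega)\bigr)y_{c,\omega}.
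\]
\item[(M3)] The vector \(x\) satisfies (R1) and (R2) for \(\beta=1/\gamma\) and the family
\(\mathcal B\) of Theorem~\ref{thm:rounding}. No pair in its support has a slot in a
narrow cell, and every short pair in its support lies within one wide cell.
\item[(M4)] The long pairs of type \((\ell,c)\) have total value at most \(N_{\ell,c}\). The
short pairs active in any one slot of a wide cell \(c\) have total value at most
\(k(c)\).
\item[(M5)] The deficits \(\Delta_d=n_d-\sum_tx_{d,t}-\bar y_d-u_d\) are non-negative, and
\[
        \sum_{d\text{ long}}\Delta_d\le2\xi T,\qquad
        \sum_{d\text{ short}}w_d\Delta_d\le25\eps T .
\]
\end{enumerate}

Condition (R2) is expressed with one real variable for each \(B\in\mathcal B\) and
each matching within \(B\). The numbers of guesses and of integer variables are
bounded in terms of \(\eps\). By Lenstra's theorem \cite{Lenstra1983}, a
mixed-integer linear programme with \(p\) integer variables can be solved in time
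bounded by a function of \(p\) times a fixed polynomial in its size. Thus, all our
programmes can be solved in time \(f(\eps)\) times a fixed polynomial in \(T\) and the
input size.

\subsection{Feasibility of the programme}

\begin{lemma}
\label{lem:feasible}
If \(T=C^*\), then the programme is feasible for some scale and some guess.
\end{lemma}

\begin{proof}
Take an optimal schedule, delay it by \(\lceil\eps T\rceil\), and delete the
postponed jobs. The resulting schedule \(M^*\) keeps a distance of at least
\(\eps T\) from both ends of the horizon. Its \emph{events} are the loading and
completion times of the long jobs, counted with multiplicity. Each machine has at
most \(L\) long jobs. The events do not depend on the scale.

\paragraph{Step 1: Choice of the scale.}
Let \(Z_s\) be the set of times in \([0,2T]\) within distance \(8W\gamma_sT\) of an event.
These sets decrease with \(s\). Hence \(Z_s\setminus Z_{s+1}\) has measure at most
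\(2\eps T\) for some \(s\le1/\eps\). Take \(\gamma=\gamma_s\).

A cell \(c\) is \emph{calm} if the cells \(c-3W,\ldots,c+3W\) contain no event. It is
\emph{dense} if it contains at least \(F'\) events. A cell of neither kind lies in
\(Z_s\), because \((3W+1)g\le8W\gamma T\). Its intersection with \(Z_{s+1}\) has measure at
most \((F'+2)\cdot16W\gamma_{s+1}T\le g/2\). The cells that are neither calm nor dense
therefore have total length at most \(4\eps T\).

\paragraph{Step 2: Random envelopes.}
For each machine \(i\), independently choose a uniform integer
\(\tau_i\in[-W,W]\). If \(J_j\) is its \(p\)-th long job, give \(J_j\) an envelope of its size
starting in cell
\[
        \lfloor S_j/g\rfloor+3p+\tau_i .
\]
The last cell of this envelope is \(\lfloor C_j/g\rfloor+3p+\tau_i\) or the next one.
Thus, its ends are within \(2W\) cells of the cells of \(S_j\) and \(C_j\), respectively.
Since \((2W+1)g\le\eps T\), the envelope fits into the horizon.

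The \(p\)-th \emph{gap} of machine \(i\) is the closed interval between its \(p\)-th and
\((p+1)\)-st long jobs in \(M^*\). It may be a single point. The gaps before the first
and after the last long job are unbounded, and the former has number zero. If \(t\)
lies in the \(p\)-th gap, then the cell
\begin{equation}
\label{eq:gap}
        \lfloor t/g\rfloor+3p+2+\tau_i
\end{equation}
lies strictly after the \(p\)-th envelope and strictly before the \((p+1)\)-st. In
particular, the envelopes of a machine are disjoint, and \(k(c)\ge0\).

Let \(\Gamma_i\) be the set of cells that meet a gap of machine \(i\), and define
\[
        \lambda(c)=\frac1{2W+1}\sum_{i=1}^m\bigl|\Gamma_i\cap[c-W',c+W']\bigr| .
\]
For \(c'\in\Gamma_i\), let \(p(c')\) be the number of the first gap meeting \(c'\). The map
\(c'\mapsto c'+3p(c')+2\) is strictly increasing. By \eqref{eq:gap}, distinct cells
\(c'\in\Gamma_i\cap[c-W',c+W']\) thus give distinct values \(\tau_i\in[-W,W]\) for which
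machine \(i\) has no envelope in cell \(c\). Consequently,
\begin{equation}
\label{eq:mean}
        \Ex\,k(c)\ge\lambda(c).
\end{equation}

\paragraph{Step 3: Averaging the server schedule.}
Regard \(M^*\) as a matching, and put
\[
        x^0=\frac1{(2W+1)g}\sum_{\tau=-W'g}^{W'g-1}\mathbf 1_{M^*+\tau}.
\]
This is a convex combination of translates of \(M^*\) and the empty matching. Each
job contributes at most \(1/g\le1/(\gamma T)\) to any entry, so \(x^0\) satisfies (R1)
and (R2). The total contribution of a job lies between \(1-\xi\) and \(1\).

A machine runs at most one short job at a time, and only in its gaps. Hence the
short pairs active in a slot of cell \(c\) have \(x^0\)-value at most \(\lambda(c)\). A
long job \(J_j\) of size \(\ell\) contributes at most \(1/(2W+1)\) to type \((\ell,c)\), and
contributes only if \(|c-\lfloor S_j/g\rfloor|\le W'\). In that case, its envelope has
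this type with probability \(1/(2W+1)\). Thus, the \(x^0\)-value \(\lambda_{\ell,c}\) of the
type is at most \(\Ex N_{\ell,c}\).

Each of the variables \(k(c)\) and \(N_{\ell,c}\) is a sum of independent indicators, one
per machine. If its mean is at least \(F\), Chebyshev's inequality shows that it falls
below \(1-\xi\) times its mean with probability at most \(1/(\xi^2F)\le\gamma^2/7\).
There are at most \(6/\gamma^2\) such variables. We can therefore fix the \(\tau_i\) so
that
\begin{equation}
\label{eq:conc}
        k(c)\ge(1-\xi)\lambda(c)\ \text{ if }\lambda(c)\ge F,
        \qquad
        N_{\ell,c}\ge(1-\xi)\lambda_{\ell,c}\ \text{ if }\lambda_{\ell,c}\ge F .
\end{equation}

\paragraph{Step 4: The guess and the vector \(x\).}
If \(m>k_1\), declare all cells with \(k(c)\ge k_0\) wide. In either case, declare all
calm cells that are not wide to be narrow. Then (M1) holds.

Call a cell \emph{open} if it is dense, or both calm and wide. We claim that every
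cell \(c\) of the horizon within distance \(W'\) of an open cell \(c'\) is wide and
satisfies \(k(c)\ge(1-\xi)\lambda(c)\). If \(c'\) is dense, it belongs to \(\Gamma_i\) for at
least \((2W+1)F\) machines. Then \(\lambda(c)\ge F\), and \eqref{eq:conc} gives
\(m\ge k(c)\ge(1-\xi)\lambda(c)>k_1\). If \(c'\) is calm, there is no event within \(2W\)
cells of \(c\). For all values of the \(\tau_i\), the number \(k(c)\) is then the number of
machines that run no long job during cell \(c\) in \(M^*\). Hence \(k(c)=k(c')\), and
\eqref{eq:mean} gives \(k(c)\ge\lambda(c)\). This proves the claim.

Obtain \(x\) from \((1-\xi)x^0\) by keeping only the following contributions:
\begin{itemize}
\item translates of long jobs whose type satisfies \(\lambda_{\ell,c}\ge F\);
\item translates, lying within one cell, of short jobs that lie within one open cell
in \(M^*\).
\end{itemize}
The slots of a translated long job are within \(W'+1\) cells of an event, so they avoid
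the calm cells. Together with the claim and \eqref{eq:conc}, this proves (M3) and
(M4).

\paragraph{Step 5: The narrow cells.}
In each block of a narrow cell, use the pattern formed by the tiny jobs of \(M^*\) that
lie within the block. Since the cell is calm, \(h(\omega)\le k(c)\). Moreover, at most
\(k(c)-h(\omega)\) small jobs are active throughout the block. If \(m\le k_1\), let
\(u_d\) be \(1-2\eps\) times the number of small jobs with offset \(d\) that lie within
a narrow cell. A small job of length \(e\) covers whole blocks of total length at
least \(e-2Q\ge(1-2\eps)e\). Hence (M2) holds.

\paragraph{Step 6: The deficits.}
No job has been counted more than once, so \(\Delta_d\ge0\). The long deficits sum to
at most \(2\xi n+4F/\gamma^2\le2\xi T\). By Lemma~\ref{lem:basic} and
\eqref{eq:sigma}, the short jobs lose the following weights.
\begin{itemize}
\item Jobs crossing a cell boundary have weight at most \(6\sigma'T/\gamma\le\eps T\).
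\item Jobs in cells that are neither calm nor dense have weight at most \(6\eps T\).
\item Tiny jobs crossing a block boundary have weight at most \(3AH/Q\le6\eps T\).
\item If \(m>k_1\), the small jobs in narrow cells have total length at most \(k_0H\).
Their weight is at most \(k_0H(\eps^2/A+1/m)\le3\eps T\).
\item Any other job loses a fraction of at most \(2\xi+\sigma'T/g\le2\eps\) in an open
cell, and at most \(2\eps\) in a narrow cell. This amounts to at most \(3\eps T\).
\end{itemize}
The sum is less than \(25\eps T\), which proves (M5).
\end{proof}

\section{Performance of the Approximation Scheme}
\label{sec:performance}

\subsection{From the relaxation to a schedule}

\begin{lemma}
\label{lem:construct}
Given a solution of {\rm(M1)--(M5)}, a randomised algorithm finds, with probability at
least \(3/5\), a feasible schedule of all jobs with
\[
        C_{\max}\le T+m+O(\eps T).
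\]
\end{lemma}

\begin{proof}
We proceed in five steps.

\paragraph{Step 1: Rounding.}
Attach the following tests to the pairs in the support of \(x\). A long pair of type
\((\ell,c)\) carries the set of all long pairs of this type, with capacity
\(N_{\ell,c}+k_0\). A short pair \((d,t)\) in cell \(c\) carries the set of short pairs
active in slot \(t\), with capacity \(k(c)\). A tiny pair also carries the set of all
pairs with its offset \(d\), with capacity \(n_d-\bar y_d+k_0\). By (M1) and
(M3)--(M5), Theorem~\ref{thm:rounding} applies. Let the resulting matching \(M\) have
\(M_d\) pairs with offset \(d\), and put
\[
        X_1=\sum_{d\text{ long}}(n_d-M_d),\qquad
        X_2=\sum_{d\text{ short}}w_d(n_d-\bar y_d-u_d-M_d)+k_0\sum_{d\text{ tiny}}w_d .
\]
If \(u\ne0\), there are no wide cells, and \(M\) has no short pairs. Hence parts (a) and
(b) of the theorem give \(X_1,X_2\ge0\). Part (c) and (M5) give \(\Ex X_1\le3\xi T\) and
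\(\Ex X_2=O(\eps T)\). By Markov's inequality, we have \(X_1\le15\xi T\) and
\(X_2=O(\eps T)\) with probability at least \(3/5\). Assume that this is the case.

Delete at most \(k_0\) pairs for each long type and each tiny offset, so that at most
\(N_{\ell,c}\) and \(n_d-\bar y_d\) pairs remain, respectively. The number of deleted
pairs is bounded in terms of \(\eps\). Assign distinct jobs to the remaining pairs and
to the pairs of the patterns. Since \(T\) is large, at most \(16\xi T\) long jobs are
unassigned. The unassigned tiny jobs have weight \(O(\eps T)\). If \(m>k_1\), the same
holds for the unassigned small jobs.

\paragraph{Step 2: The long jobs.}
Since \(k(c)\ge0\), the envelopes can be distributed over the \(m\) machines without
overlap. Each machine receives at most \(L\) of them. Put each assigned long job, at
its position in \(M\), into its own envelope of the corresponding type. By (M1), the
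unassigned long jobs can be put at the beginnings of the remaining envelopes. Mark
the machines that receive these jobs.

\paragraph{Step 3: The short jobs.}
In cell \(c\), exactly \(k(c)\) machines have no envelope. In a wide cell, the tests ensure
that at most \(k(c)\) short jobs are active at any loading slot, and hence at any
slot. Their number is also at most \(\sigma'T\), as in Lemma~\ref{lem:basic}(c). Place
them on at most \(\min\{k(c),\sigma'T\}\) of the available machines.

In a narrow cell, arrange the patterns by non-increasing \(h(\omega)\). Run each pattern
on the first \(h(\omega)\) available machines. Every available machine then has one
spare interval, possibly empty, at the end of the cell. The spare intervals of all
narrow cells have total length \(Y\).

If \(m\le k_1\), fill these intervals one at a time with small jobs. For each
interval, choose unplaced small jobs greedily, as long as at least \(4\eps^2g\) time
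units remain unused. A cell can hold at most \(k_1g\eps^2/A\le\eps^2g\) small jobs. By
Lemma~\ref{lem:insert}, the chosen jobs therefore fit into the interval without
colliding with other small jobs. If a small job remains at the end, each interval has
at most \(4\eps^2g+\sigma'T\le\eps g\) unused units. By (M2), the remaining small jobs
then have total length at most
\[
        \sum_{d\text{ small}}(d+1)(n_d-u_d)+\eps mH=O(\eps mT).
\]
There are at most \(mT\eps^2/A\le\eps^2T\) small jobs altogether, so the remaining
ones have weight \(O(\eps T)\). Remove the tiny jobs that collide with small jobs. Their
weight is at most \(2(1+A/m)\,mT\eps^2/A\le4\eps^2T\).

In both cases, the short jobs now in place do not collide with each other. By (M3),
they also avoid all long jobs that are at their positions in \(M\).

\paragraph{Step 4: Repair.}
Declare every machine that carries a short job to be fixed, and remove its mark if it
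has one. Each cell uses at most \(\sigma'T\) machines for short jobs. By
\eqref{eq:sigma}, there are at most \(2\sigma'T/\gamma\le\xi T\) fixed machines, and they
carry at most \(2L\sigma'T/\gamma<g/4\) long jobs. Reposition these long jobs one at a
time, so that no two of them collide and each is loaded in the first cell of its
envelope. This is possible because each job has \(g\) candidate loading times, and each
earlier job excludes at most four.

At most \(17\xi T\le\zeta(L)T\) machines are fixed or marked. The long jobs on all other
machines are at their positions in \(M\), and so do not collide. Apply
Theorem~\ref{thm:repair} to the long jobs alone. They become collision-free and
complete by time \(H+m+8\eps T\). The fixed machines are unchanged, so no long job
overlaps a short job on a machine.

\paragraph{Step 5: The remaining jobs.}
Remove all short jobs that collide with a long job. At most
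\(16\xi T+g/4+\eps T/2=O(\eps T)\) long jobs are not at a position given by \(M\), and
each of them causes at most two removals. Since there are at most \(mL\) long jobs, the
removed jobs have total length at most \(2mL\sigma'T\le\eps mT\). Their weight is thus
\(O(\eps T)\).

The schedule is now feasible. The missing jobs, including the postponed ones, have
total weight \(O(\eps T)\) and lengths at most \(\eps T\). By
Corollary~\ref{cor:append}, they can be appended in \(O(\eps T)\) further time units.
Since \(H\le(1+4\eps)T\), the claim follows.
\end{proof}

\subsection{The approximation guarantees}

\begin{theorem}
\label{thm:main}
Consider problem
\[
        P,S1\mid s_j=t_j=1\mid C_{\max}
\]
with integer processing times, where \(m\) is part of the input. For every \(\eps>0\),
there is a randomised algorithm that always returns a feasible schedule and, with
probability at least \(1/2\), satisfies
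\[
        C_{\max}\le(1+\eps)C^*+\min\{m,n,e_{\max}\}.
\]
Its running time is at most \(f(\eps)\) times a fixed polynomial in the input size,
where \(f\) is computable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(c), we may assume that \(m=\min\{m,n,e_{\max}\}\). It suffices
to obtain the bound \((1+O(\eps))C^*+m\) and then rescale \(\eps\).

\paragraph{Case 1: \(n\le\eps\Lambda\).}
Problem \(P\mid\mid C_{\max}\) can be approximated within \(1+\eps\) in the stated type of
running time \cite{AlonEtAl1998}. Applied to the lengths \(e_j\), this gives an
assignment with maximum load at most \((1+\eps)C^*\). Corollary~\ref{cor:append} turns
it into a schedule with makespan at most \((1+5\eps)C^*\).

\paragraph{Case 2: \(n>\eps\Lambda\).}
If \(\Lambda\le T_0(\eps)\), enumerate all vectors of loading times below \(4\Lambda\).
Otherwise, try every integer \(T\in[\Lambda,4\Lambda]\), every scale and every guess.
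Since \(T\le4n/\eps\), this is within the time bound. Run the algorithm of
Lemma~\ref{lem:construct} for each feasible programme, and discard unsuccessful runs.
Return the best of the resulting schedules and the schedule of
Corollary~\ref{cor:append}. The value \(T=C^*\) is among those tried. By
Lemmas~\ref{lem:feasible} and~\ref{lem:construct}, the bound holds with probability at
least \(3/5\). Sampling the random variables with polynomially many bits, and
truncating the Poisson variables, changes this probability by less than \(1/10\).
\end{proof}

Independent repetition makes the failure probability exponentially small.

\begin{corollary}
\label{cor:scheme}
For every \(\eps>0\), a randomised algorithm achieves the ratio \(1+\eps\) on all
instances with \(\min\{m,n,e_{\max}\}\le\eps C^*/2\), in time \(f(\eps)\) times a fixed
polynomial. This includes all instances with \(m\le\eps n\). For every fixed \(m\),
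problem \(Pm,S1\mid s_j=t_j=1\mid C_{\max}\) has a randomised efficient polynomial-time
approximation scheme.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with \(\eps/2\), and recall that \(n\le C^*/2\). For fixed
\(m\), this covers all instances with \(\Lambda\ge2m/\eps\). The others are solved
exactly by enumerating \((m/\eps)^{O(m/\eps)}\) vectors of loading times.
\end{proof}

\begin{corollary}
\label{cor:three-halves}
For every fixed \(\eps>0\), problem \(P,S1\mid s_j=t_j=1\mid C_{\max}\) has a randomised
polynomial-time \((3/2+\eps)\)-approximation. The same holds for makespan
minimisation with unit-time coupled tasks and exact integer delays on one processor.
\end{corollary}

\begin{proof}
The additive term in Theorem~\ref{thm:main} is at most \(n\le C^*/2\). Coupled tasks with
delays \(p_j\) correspond to \(m=n\).
\end{proof}

\begin{remark}
Unless \({\rm NP}={\rm RP}\), the function \(f\) in Theorem~\ref{thm:main} cannot be
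polynomial in \(1/\eps\). To see this, double the lengths in the reduction of
\cite[Theorem~3.1]{HasaniWerner2026a}. A \textsc{3-Partition} instance
\(a_1,\ldots,a_{3m}\) with target \(B\) then gives jobs with \(e_i=4ma_i\). If a partition
exists, running its \(i\)-th triple without idle time from time \(2(i-1)\) gives
\(C^*\le4mB+2m-2\). Otherwise, \(C^*\ge4mB+4m\). The guarantee for \(\eps=1/(4B+2)\)
distinguishes these cases.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We gave a randomised algorithm for the unit loading--unloading problem with the
guarantee
\[
        C_{\max}\le(1+\eps)C^*+\min\{m,n,e_{\max}\}.
\]
Thus, the common server does not prevent arbitrarily good approximation when the
number of machines is fixed, or small compared with the number of jobs. For
unrestricted instances, including unit-time coupled tasks, the ratio is \(3/2+\eps\).

The main remaining question is whether an approximation scheme exists when \(m\), \(n\)
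and \(e_{\max}\) are all proportional to \(C^*\). By Remark~\ref{rem:tight}, removing a
single collision can increase the makespan by a factor close to \(3/2\). A better ratio
therefore cannot follow merely from reducing the number of collisions in our
intermediate schedule. It would also be of interest to obtain a deterministic version
with a moderate dependence on \(\eps\), and to treat job-dependent loading and unloading
times.

\end{document}
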